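\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{A smoothed analysis of the entropic penalty in linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adding an entropic penalty of strength $1/\eta$ to a linear program introduces an error of order at most $1/\eta$ per unit of mass.
Weed showed that for $n\times n$ transport problems the eventual exponential decay of this error may not begin until $\eta$ is of order $n$, and asked why much smaller values of $\eta$ are accurate in practice.
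We show that the worst case does not survive random perturbation of the data.
Take an arbitrary transport problem, perturb its costs by independent noise of size $\sigma$, and perturb its marginals by Gaussian noise of any fixed size.
Up to logarithmic factors, the expected error per unit of mass is then $O(1/(\sigma\eta^2))$.
For fixed noise, a polylogarithmic value of $\eta$ already recovers all but a vanishing fraction of the optimal plan.
This rate is optimal, and neither perturbation suffices without the other.
We prove the same rate for every bounded linear program when the right-hand side is drawn from the maximum-entropy distribution with a prescribed mean.
For uniformly random right-hand sides the logarithms disappear, and the bound holds with the sharp leading constant $\pi^2/12$ for every constraint matrix.
\end{abstract}

\section{Introduction}
The entropic penalty, studied in linear programming since the work of \citet{Fan92}, replaces the program
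\begin{equation}\tag{LP}\label{eq:lp}
\min\ c^\top x \quad \text{subject to} \quad Ax=b,\ x\geq 0
\end{equation}
by the strictly convex program
\begin{equation}\tag{Pen}\label{eq:pen}
\min\ c^\top x-\eta^{-1}H(x) \quad \text{subject to} \quad Ax=b\,,
\end{equation}
where $H(x):=-\sum_i x_i\log x_i$.
Following \citet{Cut13}, this has become the usual way to compute optimal transport.
The known running times grow linearly with $\eta$ \citep{AltWeeRig17,CohMadTsi17,BlaJamKen18}, so one wants the smallest $\eta$ for which the solution $x^\eta$ of~\eqref{eq:pen} is a good substitute for the solution $x^*$ of~\eqref{eq:lp}.

\citet{Wee18} analyzed this question in the worst case.
For a transport problem with $n$ sources and $n$ targets, the error per unit of mass is always $O(\eta^{-1}\log n)$, which he calls the \emph{slow rate}.
Exponential convergence takes over eventually, but there are assignment problems with costs in $\{0,1\}$ for which $x^\eta$ stays far from $x^*$ until $\eta$ is of order $n$.
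He ended by asking for an explanation of the good accuracy observed at small $\eta$.
He suggested that it should come from an understanding of the nearly optimal solutions, and noted that this is difficult even for i.i.d.\ costs.

We approach the question through smoothed analysis \citep{SpiTen04}: an adversary picks the program, and its data are then perturbed at random.
In this model the error is of order $\eta^{-2}$, starting from a value of $\eta$ that depends on the dimension only through logarithms.

\subsection{Prior work}
\citet{ComSan94} proved that $x^\eta$ converges exponentially fast.
The explicit bound of \citet{Wee18} applies once $\eta\geq (R_1+R_H)/\Delta$, where $R_1$ and $R_H$ are the $\ell_1$ and entropic radii of the feasible set and $\Delta$ is the gap between the two best values of the objective at vertices.
\citet{MulCayMon24} sharpened the exponent.
Noise in the costs gives inverse-polynomial lower bounds on gaps of this kind \citep{BeiVoc06}.
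Inserting such a bound into these theorems still requires $\eta$ to be polynomial in the dimension.

For continuous marginals and quadratic cost, the error is of exact order $1/\eta$ \citep{MalSyl23}.
The results closest to ours concern semi-discrete transport, where the error is of order $\eta^{-2}$ and the constant $\pi^2/12$ also occurs \citep{AltNilStr22,Del22}.
There the discrete measure is fixed, and the bounds depend on the masses and the separation of its atoms.
We know of no earlier improvement on the slow rate that holds uniformly in the dimension for random perturbations of arbitrary instances.

Several of our tools are borrowed.
Conditioning a random linear program on its optimal basis is the method of \citet{DyeFriMcD86}, and Lemma~\ref{lem:law} can be read as a version of it for finite $\eta$, obtained by a change of variables of Kac--Rice type.
Lemma~\ref{lem:stein} is Stein's integration by parts.
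The Cauchy--Binet computation in Lemma~\ref{lem:average} is of the kind used for least squares under volume sampling \citep{DerWar17}.

\subsection{Our contribution}
Let each cost be perturbed independently at scale $\sigma$.
We first treat an arbitrary constraint matrix (Section~\ref{sec:upper}), with a right-hand side drawn from the maximum-entropy distribution whose mean is chosen by the adversary.
We prove that
\[
\EE\big[c^\top x^\eta-c^\top x^*\big]=\tilde O\Big(\frac{R_1}{\sigma\eta^2}\Big)\qquad\text{for all }\eta\geq 2/\sigma\,,
\]
where $\tilde O$ suppresses logarithmic factors.
No gap or condition number appears, and neither does the number of variables.
For uniformly random right-hand sides the leading constant is $\pi^2/12$.
The constant is optimal, and so is the order of the threshold on $\eta$ (Section~\ref{sec:lower}).

The maximum-entropy perturbation is not small.
Our main result (Section~\ref{sec:transport}) is that for transport problems a small perturbation is enough: Gaussian noise of size $\tau$ in the marginals gives the same rate, at the price of a polynomial in $1/\tau$.
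Accuracy $\ep$ per unit of mass therefore needs only $\eta=\tilde O((\sigma\ep)^{-1/2})$ when $\tau$ is fixed, in place of $\tilde O(1/\ep)$.
The plans themselves also converge at a rate that is dimension free up to logarithms, which Weed's example rules out in the worst case.
If only the costs or only the marginals are perturbed, the slow rate persists.

The proofs do not count nearly optimal solutions.
They use the exact law of $x^\eta$, which after suitable conditioning is a product measure tilted by a determinant.

\subsection{Assumptions}
The matrix $A\in\RR^{m\times d}$ has rank $m$, and the sets $\{x\geq 0:Ax=b\}$ are bounded.
We write $\cK:=\{Ax:x\geq0\}$ for the cone of feasible right-hand sides.
The vector $b$ has a density $q$ on $\cK$, specified in each theorem.
The costs $c_1,\dots,c_d$ are independent of $b$ and of each other, and $c_i$ has a positive density $p_i$ such that
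\begin{equation}\label{eq:noise}
\log p_i \text{ is $(1/\sigma)$-Lipschitz.}
\end{equation}
The main example is an arbitrary vector $\bar c$ plus independent Laplace noise with density $e^{-|s|/\sigma}/(2\sigma)$.
We discuss Gaussian noise after Theorem~\ref{thm:transport}.
Almost surely $b$ is interior to $\cK$, the optimum $x^*$ is unique, and $x^\eta\to x^*$.

We write $\delta:=1/(\sigma\eta)$ throughout.
The letters $C$ and $c_0$ denote positive absolute constants, whose values may change between occurrences.
Functions of vectors act coordinatewise, $X:=\operatorname{diag}(x)$, and $x^I:=\prod_{i\in I}x_i$.

\subsection{Quantities of interest}
\begin{definition}
The \emph{error} and the \emph{squared Hellinger distance} of the penalized solution are
\[
g(\eta):=c^\top x^\eta-c^\top x^*\,,\qquad r(\eta):=\big\|\sqrt{x^\eta}-\sqrt{x^*}\big\|_2^2\,.
\]
\end{definition}

\begin{definition}
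For $w>0$ and $f\in\RR^d$, let $Q(w,f):=\min_{\phi\in\RR^m}\sum_i w_i\big(f_i-(A^\top\phi)_i\big)^2$.
The \emph{heat capacity} is $V(\eta):=Q(x^\eta,\bone+\log x^\eta)$.
\end{definition}

\begin{definition}
The \emph{random basis} $\cB$ is a set of $m$ indices drawn, given $b$ and $c$, with probability proportional to $\det(A_\cB)^2\,x^\cB$, where $x=x^\eta$ and $A_\cB$ consists of the columns indexed by $\cB$.
By the Cauchy--Binet formula, the normalizing constant is $\det(AXA^\top)$.
\end{definition}

\section{Upper bound}\label{sec:upper}
Fix a vector $\theta$ with $\alpha:=A^\top\theta>0$, and let
\begin{equation}\label{eq:maxent}
q(b)\propto e^{-\theta^\top b}\,,\qquad b\in\cK\,.
\end{equation}
This is the distribution of maximum entropy on $\cK$ among those with the same mean $\bar b:=\EE b$.
By the standard theory of exponential families, each interior point of $\cK$ is the mean for exactly one $\theta$.
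We may therefore think of $A$, $\bar b$ and $\bar c$ as chosen by an adversary.
When $\alpha$ is a multiple of $\bone$, the total mass $\|x\|_1$ is determined by $b$, and $b$ is conditionally uniform among the feasible right-hand sides of that mass.

\begin{theorem}[Any linear program]\label{thm:general}
Let $b$ have the density~\eqref{eq:maxent}, let $R_1:=\max\{\|x\|_1:Ax=\bar b,\ x\geq0\}$, and let $L:=\log(e+R_1+m/R_1)$.
If $\eta\geq2/\sigma$, then
\[
\EE g(\eta)\leq \frac{CR_1L^2}{\sigma\eta^2}\,,\qquad \EE r(\eta)\leq\frac{CR_1L^2}{\sigma\eta}\,.
\]
If moreover $\alpha$ is a multiple of $\bone$, then
\[
\EE g(\eta)\leq\Big(\frac{\pi^2}{12}+\frac{C}{\sigma\eta}\Big)\frac{R_1}{\sigma\eta^2}\,.
\]
\end{theorem}

We need four lemmas, which hold for any density $q$ and are proved in Section~\ref{sec:lemmas}.
The first reduces both bounds to an estimate of the heat capacity.

\begin{lemma}\label{lem:path}
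We have $g(\eta)=\int_\eta^\infty V(s)s^{-2}\,ds$ and $\sqrt{\EE r(\eta)}\leq\int_\eta^\infty\sqrt{\EE V(s)}\,(2s)^{-1}\,ds$.
\end{lemma}

For fixed $\eta$, write $x:=x^\eta$, $u:=\log x$ and $z:=\eta c+u+\bone$.
The optimality conditions for~\eqref{eq:pen} say that $z$ lies in the row space of $A$.
Let $h_i(s):=p_i((s-1)/\eta)$, so that $\log h_i$ is $\delta$-Lipschitz.

\begin{lemma}\label{lem:law}
With respect to Lebesgue measure on $\RR^d$, Lebesgue measure on the row space, and counting measure, the triple $(u,z,\cB)$ has a density proportional to
\[
q(Ax)\,\det(A_\cB)^2\,x^\cB\,\prod_{i}h_i(z_i-u_i)\,.
\]
\end{lemma}

\begin{lemma}\label{lem:stein}
For each $i$, we have $\EE[x_i\bone_{\{i\notin\cB\}}]\leq\delta\,\EE x_i$.
\end{lemma}

Given a probability measure $\nu_i$ for the coordinate $u_i$, let $w_i:=\int e^{u_i}\,d\nu_i$.
We call $\hat\nu_i:=e^{u_i}\nu_i/w_i$ the \emph{size-biased} law, and denote its mean and variance by $\bar u_i$ and $\kappa_i$.

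\begin{lemma}\label{lem:average}
Let $\nu_1,\dots,\nu_d$ be probability measures, possibly point masses, for which $w_i$, $\bar u_i$ and $\kappa_i$ are finite.
Suppose that $(u,\cB)$ has a law proportional to $\det(A_\cB)^2\,x^\cB\prod_i\nu_i(du_i)$, where $x=e^u$.
Given $\cB$, the coordinates of $u$ are independent, with law $\hat\nu_i$ for $i\in\cB$ and $\nu_i$ otherwise.
Moreover,
\[
\EE\, Q(x,\bone+u)=Q(w,\bone+\bar u)+\sum_i\kappa_iw_i\,\PP(i\notin\cB)\,.
\]
\end{lemma}

Lemma~\ref{lem:average} is where the extra factor of $1/\eta$ comes from.
It replaces the weights $x_i$, which are not small on the basis, by their averages $w_i$ under the untilted measure.
These averages are all of order $\delta$, because $\nu_i$ spreads $\log x_i$ over an interval of length about $1/\delta$ or more.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We have $q(Ax)\propto\prod_ie^{-\alpha_ix_i}$.
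By Lemma~\ref{lem:law}, Lemma~\ref{lem:average} therefore applies conditionally on $z$, with
\[
\nu_i(du_i)\propto\exp(-\alpha_ie^{u_i})\,h_i(z_i-u_i)\,du_i\,.
\]
In the variable $s=u_i+\log\alpha_i$, this law has density $\exp(-e^s)k_i(s)$ for a function $k_i$ whose logarithm is $\delta$-Lipschitz.
Integrating over $s\leq0$ shows that $k_i(0)\leq e\delta$.
As $\delta\leq1/2$, it follows that
\begin{equation}\label{eq:w}
w_i\leq\frac{k_i(0)}{\alpha_i}\int e^{s-e^s+|s|/2}\,ds\leq\frac{C\delta}{\alpha_i}\,.
\end{equation}
The size-biased law has density proportional to $e^{s-e^s}k_i(s)/k_i(0)$, and $|k_i(s)/k_i(0)-1|\leq\delta|s|e^{|s|/2}$.
The function $e^{s-e^s}$ is the density of the logarithm of a standard exponential variable, with mean $-\gamma$ (Euler's constant) and variance $\pi^2/6$.
Uniformly in $i$ and $z$, we obtain
\begin{equation}\label{eq:moments}
\bar u_i=-\log\alpha_i-\gamma+O(\delta)\,,\qquad \kappa_i=\frac{\pi^2}{6}+O(\delta)\,,\qquad \frac{c_0}{\alpha_i}\leq\int x_i\,d\hat\nu_i\leq\frac{C}{\alpha_i}\,.
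\end{equation}

Now average over $z$, and let $\mu_i:=\EE x_i$ and $\pi_i:=\PP(i\in\cB)$.
Lemma~\ref{lem:stein} gives $\mu_i/2\leq\EE[x_i\bone_{\{i\in\cB\}}]\leq\mu_i$.
The last estimate in~\eqref{eq:moments} then yields
\begin{equation}\label{eq:mu}
c_0\,\pi_i/\alpha_i\leq\mu_i\leq C\pi_i/\alpha_i\,,\qquad \EE x_i^2\geq c_0\,\pi_i/\alpha_i^2\,.
\end{equation}
Lemmas~\ref{lem:average} and~\ref{lem:stein} also give
\begin{equation}\label{eq:offbasis}
\EE[w_i\bone_{\{i\notin\cB\}}]=\EE[x_i\bone_{\{i\notin\cB\}}]\leq\delta\mu_i\,.
\end{equation}
By~\eqref{eq:w} and~\eqref{eq:mu}, $\EE[w_i\bone_{\{i\in\cB\}}]\leq C\delta\mu_i$.
Hence $\EE w_i\leq C\delta\mu_i$.
Taking $\phi=0$ in $Q(w,\bone+\bar u)$, we conclude that
\begin{equation}\label{eq:vbound}
\EE V(\eta)\leq C\delta\sum_i\mu_i\log^2\big(e+\alpha_i+\alpha_i^{-1}\big)\,.
\end{equation}

It remains to remove the dependence on $\alpha$.
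By linear programming duality, there is a vector $y$ with $A^\top y\geq\bone$ and $y^\top\bar b=R_1$.
Then $\|x\|_1\leq y^\top b$, so $\sum_i\mu_i\leq R_1$.
The variable $y^\top b$ is nonnegative and log-concave with mean $R_1$, so its second moment is at most $CR_1^2$.
By~\eqref{eq:mu},
\[
\sum_i\mu_i/\alpha_i\leq C\,\EE\|x\|_2^2\leq CR_1^2\,.
\]
Also $\sum_i\mu_i\alpha_i=\EE\,\theta^\top b=m$, because $\theta^\top b$ has a Gamma distribution with shape $m$.
Apply Jensen's inequality to the concave function $s\mapsto\log^2(e+s)$, with weights $\mu_i/R_1$ and any remaining weight placed at $s=0$.
Then~\eqref{eq:vbound} becomes $\EE V(\eta)\leq CR_1L^2/(\sigma\eta)$, and Lemma~\ref{lem:path} gives the first two claims.

If $\alpha$ is a multiple of $\bone$, then constant vectors lie in the row space, and~\eqref{eq:moments} implies $Q(w,\bone+\bar u)\leq C\delta^2\sum_iw_i$.
Lemma~\ref{lem:average} and~\eqref{eq:offbasis} now give $\EE V(\eta)\leq(\pi^2/6+C\delta)\,\delta R_1$.
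Integrating as in Lemma~\ref{lem:path} proves the last claim.
\end{proof}

\section{Lower bound}\label{sec:lower}
As in the worst-case analysis of \citet{Wee18}, the simplex already shows that the general bound is tight.
Take the single constraint $\sum_{i=1}^dx_i=b$.
Under~\eqref{eq:maxent}, the number $b$ is exponential with mean $R_1$, and $x_i^\eta=b\,e^{-\eta c_i}/\sum_je^{-\eta c_j}$.
Let the costs be independent centered Laplace variables of scale $\sigma$.

\begin{proposition}\label{prop:simplex}
In this example,
\[
\liminf_{d\to\infty}\ \liminf_{\eta\to\infty}\ \eta^2\,\EE g(\eta)\geq\frac{\pi^2}{12}\,\frac{R_1}{\sigma}\,.
\]
If $\eta<1/\sigma$ is fixed, then $\EE g(\eta)\to\infty$ as $d\to\infty$.
\end{proposition}
\begin{proof}
With probability tending to one as $d\to\infty$, at least three costs are negative.
Given this event, the first two spacings $\Delta$ and $\Delta'$ between the ordered costs are independent exponential variables with means $\sigma$ and $\sigma/2$.
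We have
\[
g(\eta)\geq\frac{b\,\Delta e^{-\eta\Delta}}{1+e^{-\eta\Delta}+de^{-\eta\Delta'}}\,.
\]
Substitute $s=\eta\Delta$ in the expectation.
The first claim follows from Fatou's lemma and $\int_0^\infty s(1+e^s)^{-1}ds=\pi^2/12$.

If $\eta<1/\sigma$, the law of large numbers shows that $c^\top x^\eta/b$ has a finite limit as $d\to\infty$, whereas $\min_ic_i\to-\infty$.
Fatou's lemma gives the second claim.
\end{proof}

\section{Entropic penalization for the transport problem}\label{sec:transport}
We now index the variables by the edges $e$ of the complete bipartite graph with $n\geq2$ vertices on each side.
The constraints are $\sum_{e\ni v}x_e=b_v$ for each vertex $v$.
One of them is redundant and is left out of $A$, but we keep writing $b$ for the vector of all $2n$ marginals.
The cone $\cK$ consists of the nonnegative vectors with equal sums on the two sides.

The adversary chooses any $\bar b\in[0,1]^{2n}$, and $b$ is a Gaussian perturbation of $\bar b$ conditioned to be feasible:
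\begin{equation}\label{eq:gaussian}
q(b)\propto\exp\Big(-\frac{\|b-\bar b\|_2^2}{2\tau^2}\Big)\,,\qquad b\in\cK\,,
\end{equation}
where $0<\tau\leq1$.
Thus $\bar b=\bone$ corresponds to the assignment problem, with total mass $n$.
The costs satisfy~\eqref{eq:noise} and are otherwise arbitrary.

\begin{theorem}[Smoothed rate]\label{thm:transport}
If $\eta\geq2/\sigma$ and $M:=100\,\tau^{-2}\log(n\sigma\eta)$, then
\[
\EE g(\eta)\leq CM^{16}\,\frac{n}{\sigma\eta^2}\,,\qquad
\EE r(\eta)\leq CM^{16}\,\frac{n}{\sigma\eta}\,,\qquad
\EE\|x^\eta-x^*\|_1\leq CM^{8}\,\frac{n}{\sqrt{\sigma\eta}}\,.
\]
\end{theorem}

We have not optimized the power of $M$.
For fixed $\sigma$ and $\tau$, a polylogarithmic $\eta$ gives $\EE\|x^\eta-x^*\|_1=o(n)$.
A constant additive error in the objective needs only $\eta=\tilde O(\sqrt n)$, where Weed's unperturbed example needs $\eta=\Omega(n)$.
Algorithms based on matrix scaling solve~\eqref{eq:pen} in time $\tilde O(n^2\|c\|_\infty\eta)$ \citep{CohMadTsi17,BlaJamKen18}, so they inherit these savings.
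Interior point methods are also nearly linear on dense instances \citep{BraLeeNan20}; our concern here is what the entropic penalty achieves by itself.

The theorem extends to Gaussian cost noise of variance $\sigma^2$, with one more logarithmic factor.
Continue the Gaussian log-density linearly beyond $a\sigma$ from its mean, where $a^2=C\log(n\sigma\eta)$, and normalize.
The new density satisfies~\eqref{eq:noise} with $\sigma/a$ in place of $\sigma$, and the law of $c$ changes by at most $(n\sigma\eta)^{-2}$ in total variation.
The bounds $g(\eta)\leq\eta^{-1}\|b\|_1\log n$ and $r(\eta)\leq\|b\|_1$ hold for every $c$.
They cover both this change and the range $\eta<2a/\sigma$.

Two obstacles separate Theorem~\ref{thm:transport} from Theorem~\ref{thm:general}.
The density $q(Ax)$ is no longer a product, and a small perturbation no longer lets each coordinate move freely to zero.
We therefore average only over a matching of edges that already carry little flow.
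We then show that this matching cuts the random basis into pieces of small diameter.

The matrix $A$ is totally unimodular, its bases are the spanning trees, and its row space consists of the vectors $(\phi_v+\phi_{v'})_{e=vv'}$.
In particular the row space contains $\bone$.
We write $T$ for the random basis.
By Lemma~\ref{lem:law}, the density of $(u,z,T)$ is proportional to
\begin{equation}\label{eq:treelaw}
q(b)\,x^T\prod_eh_e(z_e-u_e)\,,
\end{equation}
where $b$ is the vector of marginals of $x=e^u$.
Set
\[
\Lambda:=100\log(n/\delta)\,,\qquad B:=\sqrt\Lambda\,,\qquad\text{so that}\quad M=B^2/\tau^2\geq\Lambda\quad\text{and}\quad B\geq8\,.
\]
Let $\cE_1$ be the event that $\max_vb_v\leq B$.
Since $2(B+1)/\tau^2\leq M$,
\begin{equation}\label{eq:flat}
|\partial\log q/\partial x_e|\leq M\quad\text{whenever both endpoints of $e$ have marginals at most $B+1$.}
\end{equation}
Call an edge \emph{active} if $u_e>\log B-1/\delta$, and \emph{light} if it is active and $x_e\leq1/M$.
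The next three lemmas are proved in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:marginals}
For each vertex $v$ and each $s\geq0$, we have $\EE b_v\leq4$ and $\PP(b_v\geq4+s)\leq e^{-s^2/2}$.
In particular, $\PP(\cE_1^c)\leq2ne^{-\Lambda/8}$.
\end{lemma}

\begin{lemma}\label{lem:degrees}
Assume $\delta\leq1/(8M)$.
Let $\cE_2$ be the event that each vertex has at most $400M$ active edges and $u_e\geq-\Lambda$ for all $e\in T$.
Then $\PP(\cE_1\setminus\cE_2)\leq Cn^2e^{-\Lambda/4}$.
\end{lemma}

\begin{lemma}\label{lem:block}
Assume $\delta\leq1/(8M)$, and let $k:=\lceil M\rceil$.
Condition on $T$, and let $e_1,\dots,e_{2k}$ be a path in $T$.
Condition further on $z$ and on all coordinates of $x$ outside this path.
Then the event
\[
\Big\{\min_ix_{e_i}\leq1/M\Big\}\cup\big\{x_{e_k}+x_{e_{k+1}}>B\big\}
\]
has conditional probability at least $c_0M^{-3}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:transport}]
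We will prove that, for all $\eta\geq2/\sigma$,
\begin{equation}\label{eq:goal}
\EE V(\eta)\leq CM^{16}\,n\delta\,.
\end{equation}
Since $\log(n\sigma s)\leq\log(n\sigma\eta)\,(1+\log(s/\eta))$ for $s\geq\eta$, Lemma~\ref{lem:path} then gives the first two claims.
The third follows from $\|x^\eta-x^*\|_1^2\leq2\|b\|_1\,r(\eta)$ and the Cauchy--Schwarz inequality.

We begin with two crude estimates.
As $s\log^2s\leq1+s^2$, we always have $\sum_ex_eu_e^2\leq n^2+\|b\|_2^2$.
By Lemma~\ref{lem:marginals}, the second moment of this bound is at most $Cn^4$.
Hence
\begin{equation}\label{eq:crude}
\EE\big[(n^2+\|b\|_2^2)\bone_{F}\big]\leq C\delta\qquad\text{for any event $F$ with }\PP(F)\leq Cn^2e^{-\Lambda/8}\,.
\end{equation}
On $\cE_1$ we have $u_e\leq\Lambda$ for every edge, and so
\begin{equation}\label{eq:logs}
x_eu_e^2\leq\Lambda^2\big(x_e+e^{-\Lambda}\big)\,.
\end{equation}
These estimates give $\EE V(\eta)\leq Cn\Lambda^2$, which implies~\eqref{eq:goal} when $\delta>1/(8M)$.
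From now on, assume $\delta\leq1/(8M)$.

\emph{Averaging over a matching.}
Let $Z$ be the set of light edges.
Using fresh randomness, let each vertex incident to $Z$ independently choose one of its light edges uniformly at random.
Let $S$ be the set of edges chosen by both endpoints.
Then $S$ is a matching, and its conditional law given $(u,z,T)$ depends only on $Z$.

Condition on $z$, $Z$, $S$ and $(u_e)_{e\notin S}$, but not on $T$.
Each $u_e$ with $e\in S$ is then confined to the interval
\[
\big(\log B-1/\delta,\ -\log M\big]\,,
\]
whose length lies between $1/(2\delta)$ and $1/\delta$.
Because $S$ is a matching, $q(b)$ is a product of functions of the individual coordinates $x_e$, $e\in S$.
By~\eqref{eq:treelaw}, the conditional law of $(u,T)$ has the form required in Lemma~\ref{lem:average}, with $\nu_e$ a point mass for $e\notin S$.
For any number $a$, we have $\int x_e(u_e-a)^2d\nu_e=w_e((\bar u_e-a)^2+\kappa_e)$.
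The lemma therefore gives
\begin{equation}\label{eq:vbar}
\EE V(\eta)\leq\EE\bar V\,,\qquad\text{where}\quad \bar V:=\min_\phi\sum_{e=vv'}\int x_e\,(u_e-\phi_v-\phi_{v'})^2\,d\nu_e\,.
\end{equation}
Taking $\phi=0$ shows that $\bar V\leq n^2+\|b\|_2^2$.

On $\cE_1$, the density of $\nu_e$ for $e\in S$ varies by a bounded factor over its interval, by~\eqref{eq:flat} and the Lipschitz bound on $\log h_e$.
This density is thus at most $C\delta$, and
\begin{equation}\label{eq:cheap}
\int x_e(1+u_e^2)\,d\nu_e\leq C\delta\qquad\text{for all }e\in S\,.
\end{equation}

\emph{The matching cuts every long path.}
We return to the joint law of $(u,z,T,S)$.
Let $J$ be an integer, to be chosen below, and let $\ell:=(2k+1)J$.
Condition on $T$ and fix a path of $\ell$ edges in $T$.
It contains $J$ vertex-disjoint subpaths of $2k$ edges.
Let $N$ be the number of these for which the event of Lemma~\ref{lem:block} occurs.
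Each of these events depends only on the coordinates of its own subpath.
By the lemma, $N$ therefore stochastically dominates a binomial variable with parameters $J$ and $c_0M^{-3}$.

On $\cE_1$, two adjacent edges carry total flow at most $B$.
On $\cE_2$, every edge of $T$ is active.
So on $\cE_1\cap\cE_2$ our path contains at least $N$ vertex-disjoint light edges.
Given $(u,z,T)$, these belong to $S$ independently, each with probability at least $(400M)^{-2}$.
The probability, given $T$, that $\cE_1\cap\cE_2$ holds and the path avoids $S$ is therefore at most
\[
\EE\big[(1-(400M)^{-2})^{N}\,\big|\,T\big]\leq\exp(-c_0JM^{-5})\,.
\]
Choose $J=\lceil CM^6\rceil$ so that this is at most $e^{-\Lambda}$.
Then $\ell\leq CM^7$.
Let $\cE$ be the event that $\cE_1$ and $\cE_2$ hold and every component of $T\setminus S$ has diameter less than $\ell$.
The tree contains at most $4n^2$ paths, so Lemmas~\ref{lem:marginals} and~\ref{lem:degrees} give $\PP(\cE^c)\leq Cn^2e^{-\Lambda/8}$.

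\emph{Choosing the potential.}
Since $\bar V$ is a minimum, we may bound it using a vector $\phi$ that depends on $T$.
Suppose that $\cE$ holds.
In each component of $T\setminus S$, set $\phi=0$ at one vertex and solve $\phi_v+\phi_{v'}=u_{vv'}$ along the edges.
We have $|u_e|\leq\Lambda$ on $T$, so $\|\phi\|_\infty\leq\ell\Lambda\leq CM^8$.
The edges of $T\setminus S$ contribute nothing to~\eqref{eq:vbar}.
Using~\eqref{eq:cheap} for the at most $n$ edges of $S$ and~\eqref{eq:logs} for the others, we obtain
\[
\bar V\leq CM^{16}\Big(n\delta+\sum_{e\notin T}x_e+n^2e^{-\Lambda}\Big)\qquad\text{on }\cE\,.
\]
By Lemmas~\ref{lem:stein} and~\ref{lem:marginals}, $\EE\sum_{e\notin T}x_e\leq\delta\,\EE\|x\|_1\leq4n\delta$.
The contribution of $\cE^c$ is bounded by~\eqref{eq:crude}, and~\eqref{eq:goal} follows.
\end{proof}

We next show that the dependence on $n$, $\sigma$ and $\eta$ in the bound on $\EE g(\eta)$ is correct up to logarithms, and that the noise in the costs is needed.

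\begin{proposition}\label{prop:blocks}
Let $n$ be even, and let $b$ follow~\eqref{eq:gaussian} with $\bar b=\bone$ and $\tau\leq c_0/\sqrt{\log n}$.
For each $\eta\geq2/\sigma$, there is a vector $\bar c$ whose Laplace perturbation satisfies $\EE g(\eta)\geq c_0n/(\sigma\eta^2)$.
For each $\eta>0$, there is a deterministic $c$ with $\EE g(\eta)\geq c_0n/\eta$.
\end{proposition}
\begin{proof}
With probability at least $1/2$, all marginals lie in $[0.99,1.01]$.
This holds for the Gaussian on the hyperplane of balanced vectors, and conditioning on positivity only increases the probability.
We work on this event, which is independent of $c$.

Divide the vertices into $n/2$ blocks with two vertices on each side, and let $\bar c_e=K$ for edges between blocks.
Fix the noise and $s\in[\eta,2\eta]$, and let $K\to\infty$.
Every limit point of $x^s$ minimizes the flow between blocks.
In such a plan, each block exchanges with the others only its imbalance, which is at most $0.04$.
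The row and column sums of its $2\times2$ submatrix therefore lie in $[0.95,1.01]$, and one of its two diagonals has both entries at least $0.4$.

Let $\Delta:=c_{11}+c_{22}-c_{12}-c_{21}$ be the alternating sum of the costs in a block.
The optimality conditions give $x^s_{11}x^s_{22}=e^{-s\Delta}x^s_{12}x^s_{21}$.
If $1\leq\eta|\Delta|\leq2$, all four entries are thus at least $c_0$ in the limit.
Alternating sums vanish on the row space, so the Cauchy--Schwarz inequality gives
\[
V(s)\geq\sum_{\text{blocks}}\frac{(s\Delta)^2}{\sum_{e\in\text{block}}1/x^s_e}\,.
\]
The identity for $g$ in Lemma~\ref{lem:path} holds for every $c$.
By Fatou's lemma, for large $K$ the expected error is therefore at least $c_0/\eta$ times the expected number of blocks with $1\leq\eta|\Delta|\leq2$.
If $\bar c=0$ within blocks, each block has this property with probability at least $c_0/(\sigma\eta)$.
Without noise in the costs, take $\Delta=1/\eta$ in every block.
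\end{proof}

The noise in the marginals is needed as well.
The following example adapts the cycle used by \citet{Wee18}.

\begin{proposition}\label{prop:cycle}
Let $b=\bone$ be deterministic.
For each $\eta\leq\sqrt n/(8\sigma)$, there is a vector $\bar c$ whose Laplace perturbation satisfies $\EE g(\eta)\geq n/(20\eta)$ and $\EE\|x^\eta-x^*\|_1\geq n/5$.
\end{proposition}
\begin{proof}
With indices modulo $n$, let $\bar c_{ii}=0$ and $\bar c_{i,i+1}=1/\eta$, and let all other entries equal $K$.
As $K\to\infty$, the solutions of both programs converge to those of their restrictions to the segment $\{(1-s)I+s\Pi\}$, where $\Pi$ is the cyclic shift.
Let $\Delta:=\sum_i(c_{i,i+1}-c_{ii})$.
On the segment, the penalized optimum is at $s=1/(1+e^{\eta\Delta/n})$.

The variable $\Delta$ has mean $n/\eta$ and variance $4n\sigma^2$.
By Chebyshev's inequality, $\eta\Delta/n\in[1/2,3/2]$ with probability at least $3/4$.
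On this event the unpenalized optimum is $I$ and $s\geq1/6$.
The limiting error is then at least $s\Delta\geq n/(12\eta)$, and the limiting distance is $2ns\geq n/3$.
Fatou's lemma gives both claims for large $K$.
\end{proof}

\section{Conclusions}
The transport problems that force $\eta$ to grow with the dimension are fragile.
After a small perturbation of both the costs and the marginals, the entropic penalty has error of order $1/(\sigma\eta^2)$ per unit of mass, and it recovers most of the optimal plan at polylogarithmic $\eta$.
Within the smoothed model, this answers the question raised by \citet{Wee18}.

The explanation is qualitative, since the power of $M$ in Theorem~\ref{thm:transport} is too large to guide the choice of $\eta$ in practice.
It also uses independent noise in every cost.
For geometric data it would be more natural to perturb the positions of the points, and our argument does not cover that case.
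Finally, the proof of Theorem~\ref{thm:transport} relies on the bases being trees.
We do not know whether small perturbations suffice for transport problems with three or more marginals, although Theorem~\ref{thm:general} applies to them.

\section{Proofs of Lemmas}\label{sec:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:path}]
For $b$ interior to $\cK$, the vector $x=x^\eta=e^u$ is characterized by the equations $Ax=b$ and $\bone+u=\eta(A^\top y-c)$ for some $y$.
The implicit function theorem shows that it is smooth in $(\eta,b,c)$.
Differentiating in $\eta$ gives
\[
AX\dot u=0\,,\qquad\eta\dot u=\bone+u+\eta^2A^\top\dot y\,.
\]
Thus $\eta\dot u$ is the residual in the least-squares problem defining $V(\eta)$, and $\dot u^\top X\dot u=V(\eta)/\eta^2$.
It follows that
\[
\frac{d}{d\eta}\,c^\top x=-\frac1\eta(\bone+u)^\top X\dot u=-\frac{V(\eta)}{\eta^2}\,,\qquad
\Big\|\frac{d}{d\eta}\sqrt x\Big\|_2=\frac{\sqrt{V(\eta)}}{2\eta}\,.
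\]
Integrate from $\eta$ to $\infty$, using Minkowski's inequality for the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:law}]
By the characterization above, the map
\[
(u,y)\mapsto(b,c)=\big(Ae^u,\ A^\top y-(\bone+u)/\eta\big)
\]
is a bijection from $\RR^d\times\RR^m$ onto $\operatorname{int}\cK\times\RR^d$.
Its Jacobian is
\[
\left|\det\begin{pmatrix}AX&0\\-I/\eta&A^\top\end{pmatrix}\right|=\eta^{m-d}\det(AXA^\top)>0\,.
\]
Since $z=\eta A^\top y$, the density of $(u,z)$ is proportional to $q(Ax)\det(AXA^\top)\prod_ih_i(z_i-u_i)$.
Multiplying by the conditional probability of $\cB$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stein}]
Let $a_i$ be the $i$th column of $A$.
Given $b$ and $c$, the probability that $i\in\cB$ is
\[
\lambda_i:=\frac{\partial\log\det(AXA^\top)}{\partial u_i}=x_i\,a_i^\top(AXA^\top)^{-1}a_i\,.
\]
Differentiating the optimality conditions in $c$ gives $\partial x/\partial c=-\eta\,(X-XA^\top(AXA^\top)^{-1}AX)$, so that $-\partial x_i/\partial c_i=\eta x_i(1-\lambda_i)$.
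For fixed $b$ the coordinate $x_i$ is bounded, and $p_i$ vanishes at infinity.
Integration by parts in $c_i$ yields
\[
\eta\,\EE[x_i(1-\lambda_i)]=\EE\big[x_i\,(\log p_i)'(c_i)\big]\leq\EE x_i/\sigma\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
The description of the conditional law is immediate.
The normalizing constant is $D:=\sum_{\cB}\det(A_\cB)^2w^\cB=\det(A\operatorname{diag}(w)A^\top)$, and $\cB$ has probability $\det(A_\cB)^2w^\cB/D$.

Append the row $f^\top$ to $A$, and compute the Gram determinant of the resulting matrix with weights $x$.
The Schur complement and Cauchy--Binet formulas give
\begin{equation}\label{eq:binet}
Q(x,f)\det(AXA^\top)=\sum_{|I|=m+1}x^I\Big(\sum_{i\in I}\pm f_i\det A_{I\setminus i}\Big)^2\,,
\end{equation}
with signs depending only on $I$ and $i$.
Take $f=\bone+u$ and integrate against $\prod_i\nu_i$.
The factor $x^I$ replaces $\nu_i$ by $w_i\hat\nu_i$ for $i\in I$.
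By independence, the term indexed by $I$ becomes
\[
w^I\Big(\sum_{i\in I}\pm(1+\bar u_i)\det A_{I\setminus i}\Big)^2+w^I\sum_{i\in I}\kappa_i\det(A_{I\setminus i})^2\,.
\]
By~\eqref{eq:binet}, the first terms sum to $D\,Q(w,\bone+\bar u)$.
The second terms sum to $D\sum_i\kappa_iw_i\,\PP(i\notin\cB)$.
Dividing by $D$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:marginals}]
The cone $\cK$ has dimension $2n-1$, so $\int_\cK q(sb)\,db=s^{-(2n-1)}$.
Differentiating at $s=1$ gives $\EE\,b^\top(b-\bar b)=(2n-1)\tau^2\leq2n$.
As $\|\bar b\|_2^2\leq2n$, this implies $\EE\|b\|_2^2\leq9n$.
Each side therefore contains a vertex $v'$ with $\EE b_{v'}\leq3$.

Let $v$ be another vertex on the same side.
Given $b_v+b_{v'}$ and the other marginals, the difference $b_v-b_{v'}$ is a Gaussian centered at $\bar b_v-\bar b_{v'}\in[-1,1]$ and restricted to an interval symmetric about zero.
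Its mean lies between zero and that center, so $\EE b_v\leq4$.
The tail bound is Gaussian concentration for strongly log-concave measures \citep{Led01}, which applies because $q$ is a Gaussian density of variance $\tau^2\leq1$ restricted to a convex set.
The last claim uses $B-4\geq B/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:degrees}]
We move each bad event, by translations in $(u,z)$, to a region where the density~\eqref{eq:treelaw} has much larger total mass.

Fix an edge $e$, and consider the event that $\cE_1$ holds, $e\in T$ and $u_e<-\Lambda$.
Add $\Lambda/2$ to $u_e$.
This raises $\log x^T$ by $\Lambda/2$ and lowers $\log h_e$ by at most $\delta\Lambda/2\leq\Lambda/4$.
It lowers $\log q$ by at most $1$, by~\eqref{eq:flat} and the inequality $\exp(-\Lambda/2)\leq\delta\leq1/M$.
The translated event has probability at most one, so the original event has probability at most $\exp(1-\Lambda/4)$.

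Next fix a vertex $v$, and let $\Omega$ be the event that $\cE_1$ holds and $v$ has more than $400M$ active edges.
At a point of $\Omega$, let $t$ be the degree of $v$ in $T$, and let $I$ be the set of active edges at $v$ that are not in $T$.
Then $t+|I|>400M$.
For each $I'\subseteq I$, keep $T$ fixed and change the coordinates of the edges $e\ni v$ as follows:
\[
z_e\mapsto z_e-1/\delta\,,\qquad
u_e\mapsto\begin{cases}u_e+2&\text{if }e\in T\,,\\ u_e&\text{if }e\in I'\,,\\ u_e-1/\delta&\text{otherwise.}\end{cases}
\]
The vector $z$ stays in the row space.
Since $u_e\leq\log B$ on $\cE_1$, the edges in the last case are inactive after the change.
Hence $I'$ is exactly the set of active edges at $v$ outside $T$ in the image.
The image thus determines both $I'$ and the original point.

We compare the densities.
An edge in the last case leaves its factor $h_e$ unchanged.
An edge of $I'$ lowers $\log h_e$ by at most $1$.
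An edge of $T$ raises $\log(x_eh_e)$ by at least $2-(1+2\delta)\geq1/2$.
The marginals move by at most $14B$ in $\ell_1$, and $\|b-\bar b\|_\infty\leq B$, so $\log q$ drops by at most $(28+196)B^2/(2\tau^2)=112M$.
Summing over $I'$, we find
\[
1\geq e^{-112M}\,\EE\big[e^{t/2}(1+e^{-1})^{|I|}\,\bone_\Omega\big]\geq e^{-112M}(4/3)^{400M}\,\PP(\Omega)\,.
\]
Therefore $\PP(\Omega)\leq e^{-M}\leq e^{-\Lambda}$.
A union bound over edges and vertices completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Write $x_i$ for $x_{e_i}$, and similarly for $h_i$ and $z_i$.
Since $x_i\,du_i=dx_i$, the conditional density of $(x_1,\dots,x_{2k})$ on the positive orthant is proportional to $q(b)\prod_ih_i(z_i-\log x_i)$.
Define
\[
\omega_i:=(-1)^i\min\{i,\,2k+1-i\}/k\,,
\]
and condition further on the line through $(x_i)$ in the direction $\omega$.
The sum $x_k+x_{k+1}$ is constant on this line.
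If it exceeds $B$ there is nothing to prove, so assume it does not.

Parametrize the positive part of the line as $x(s)=x(0)+s\omega$ with $0<s<a$.
As $|\omega_k|=|\omega_{k+1}|=1$, we have $a\leq x_k+x_{k+1}\leq B$.
At each endpoint some coordinate vanishes, and $\|\omega\|_\infty=1$.
So $\min_ix_i\leq1/M$ whenever $s$ is within $1/M$ of an endpoint.
In particular, we may assume $a>2/M$.

Moving in the direction $\omega$ changes the marginals of $2k$ vertices, each at rate $\pm1/k$.
Along the line, $\log q$ is therefore an affine function of $s$ minus $s^2/(k\tau^2)$.
This last term lies in $[0,1]$, because $k\geq B^2/\tau^2$.

Let $\rho(s):=\min\{s,a-s\}/a$.
Each $x_i(s)$ is affine and positive on $(0,a)$, so $2\rho(s)\leq x_i(s)/x_i(a/2)\leq2$.
The logarithm of this ratio is thus at most $\log(1/\rho(s))$ in absolute value.
Since $2k\delta\leq1/2$, the product of the factors $h_i$, divided by its value at $a/2$, lies between $\rho(s)^{1/2}$ and $\rho(s)^{-1/2}$.

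Altogether, the density of $s$ is proportional to a function $f$ satisfying
\[
e^{-\beta s-1}\rho(s)^{1/2}\leq f(s)\leq e^{-\beta s}\rho(s)^{-1/2}
\]
for some $\beta$.
After reversing the interval if necessary, we may assume $\beta\geq0$.
Then
\[
\int_0^{1/M}f\geq c_0\,e^{-\beta/M}a\,(aM)^{-3/2}\,,\qquad\int_{1/M}^af\leq Ce^{-\beta/M}a\,.
\]
The conditional probability that $s\leq1/M$ is therefore at least $c_0(BM)^{-3/2}\geq c_0M^{-3}$.
\end{proof}

\end{document}
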